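\documentclass[runningheads,a4paper]{llncs}

\usepackage{amssymb}
\usepackage{amsmath}
\usepackage{times}

\newcommand{\M}{{\cal M}}
\newcommand{\G}{{\cal G}}
\newcommand{\Nat}{\mathbb{N}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\zug}[1]{\langle #1 \rangle}
\newcommand{\cost}{{\it cost}}
\newcommand{\costs}{{\it cost}_{\rm sure}}
\newcommand{\costsf}{{\it cost}_{\rm sure,<\infty}}
\newcommand{\Inf}{{\rm Inf}}
\newcommand{\fpar}{f_{\rm par}}

\title{Minimizing Expected Cost Under a Hard Parity Constraint, Without End Components}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Minimizing Expected Cost Without End Components}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
In a parity-MDP, a system has to satisfy a parity condition against every behavior of its environment, and wishes to minimize its expected mean cost against a probabilistic one. Almagor, Kupferman, and Velner proved that for finite parity-MDPs, the infimum of this cost can be computed in NP$\cap$co-NP, both over all strategies and over finite-memory strategies. Their proof decomposes the MDP into maximal good, respectively super-good, end components.

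We give a simpler proof of both results, which uses no end components. We ask of each state, separately, whether the system can return to it along a loop whose maximal rank is even. The states that fail this test get a penalty, and the value sought is that of the resulting ordinary MDP. A near-optimal winning strategy follows a memoryless strategy and inserts such a loop at every $N$-th visit to a state. The algorithms for the two classes of strategies differ only in the test.
\end{abstract}

\section{Introduction}
\label{sec:intro}
{\em Synthesis\/} turns a specification into a system that meets it in every environment. For $\omega$-regular specifications, this comes down to finding a winning strategy in a parity game. Winning strategies may differ widely in the resources they consume, and when we have a probabilistic model of the environment, it is natural to look for one whose expected long-run average cost is small.

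Almagor, Kupferman, and Velner~\cite{AKV16} formalized this problem by means of {\em parity-MDPs}. They observed that a cheapest winning strategy may fail to exist, and that finite-memory strategies may be bounded away from the infimum. There are thus two values to compute. Their main result is that, for a finite parity-MDP, each of the two can be computed in polynomial time with an oracle for parity games, hence in NP$\cap$co-NP, and that each is at least as hard as parity games.

The proof in~\cite{AKV16} identifies the end components in which a winning strategy can stay, finds the maximal ones, solves an MDP inside each, and solves a further MDP in order to choose among them. For finite-memory strategies, the relevant components are defined by the existence of a witness strategy. It then takes work to show that maximal components exist, that they can be found, and that they account for all finite-memory strategies.

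In this work we prove the same result, for both values, by looking at one state at a time. A {\em detour\/} at a state $s$ is a finite-memory strategy that almost surely comes back to $s$ along a loop whose maximal rank is even. Suppose that we follow a memoryless strategy, and take a detour at every $N$-th visit to each state. Since a detour ends where it began, the underlying random walk is undisturbed, and the cost grows by $O(1/N)$. If all the detours end, then every state that is visited infinitely often lies on infinitely many even loops, so the parity condition holds. Conversely, a winning strategy almost surely makes only finitely many visits to a state that has no detour. It is therefore enough to penalize such states and solve one MDP.

What remains is the possibility that a detour never ends. With infinite memory, we rule it out by growing deadlines (Section~\ref{sec:inf}). With finite memory, we require endless detours to satisfy the parity condition, which is tested by one parity game per state (Section~\ref{sec:fin}). The proofs rely only on textbook facts, which are listed in Section~\ref{sec:prelim}.

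\subsection{Related Work}
\label{sec:related}
Optimizing an expectation under a worst-case guarantee was studied for mean-payoff guarantees in~\cite{BFRR14}, and for parity guarantees in~\cite{AKV16}. Later work builds on the components of~\cite{AKV16}: good end components are used for learning in unknown MDPs~\cite{KPR18}, and super-good ones are refined in order to handle a second parity condition~\cite{BRR17}. Sure constraints have also been combined with almost-sure parity conditions~\cite{CP19,DG26}, with several reachability objectives~\cite{BKW24}, and with rewards that depend on the set of recurring states~\cite{YT26}. We know of no earlier proof of the results of~\cite{AKV16} that avoids a decomposition into end components.

Several of our ingredients are known. Interrupting a mean-payoff strategy at rare moments in order to serve a parity condition is the standard approach to mean-payoff parity objectives~\cite{CHJ05,CHJS10,CD11}. Removing the losing states, and falling back on a winning strategy when a deadline is missed, are taken from~\cite{AKV16}. Asking whether a state lies on an even cycle is familiar from the emptiness problem for parity automata~\cite{KKV01}. Suspending a strategy until the play returns to the same state, and the good behavior of parity under such interleaving, are familiar from positionality proofs~\cite{Kop06,Gim07}. L\'evy's zero-one law is a common tool for parity MDPs~\cite{KMST20}, and our penalty is the big-$M$ method of linear programming. Finally, the game in Lemma~\ref{lem:game} combines a variant of the gadget of~\cite{AKV16}, which follows~\cite{CD11}, with the reduction from parity-B\"uchi games to parity games in~\cite{CP19}. Our contribution is the state-by-state characterization of the two values and its proof.

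\section{Parity-MDPs}
\label{sec:prelim}
A {\em parity-MDP\/} is a tuple $\M=\zug{S_1,S_2,s_0,E,{\rm P},\cost,\alpha}$. The finite set $S=S_1\cup S_2$ of states is partitioned between Player~1, the system, and Player~2, the environment. The initial state is $s_0$, and $E\subseteq S\times S$ gives every state at least one successor. For $s\in S_2$, we have a rational distribution ${\rm P}(s,\cdot)$ on the successors of $s$, which may give some of them probability $0$. The function $\cost:S\to\Nat$ assigns costs, and $\alpha:S\to\{0,\ldots,d\}$ assigns ranks. Numbers are written in binary, and by renumbering the ranks we may assume that $d\le 2|S|$. In~\cite{AKV16}, edges are labeled by actions. Since costs, ranks, and histories refer only to states, we omit the labels.

A {\em play\/} is an infinite path, and a {\em history\/} is a finite one. A {\em strategy\/} $f$ maps each history that ends in $S_1$ to a successor of its last state. The plays and histories {\em of $f$} are those that obey $f$, starting from $s_0$ unless we say otherwise. For a history $h$ that ends in $s$, we write $f_h$ for the strategy from $s$ that acts as $f$ does after $h$. A strategy has {\em finite memory\/} if it is implemented by a finite automaton that reads the history.\footnote{This is the usual definition, as in~\cite{BRR17,CP19}. In~\cite{AKV16}, the memory update is typed on $S_1$ only, but the strategies constructed there count steps and detect visits to states of both players, so this is also the notion used there.} In this case, there are only finitely many strategies $f_h$. A strategy is {\em memoryless\/} if it depends only on the current state.

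Let $\Inf(\rho)$ be the set of states that occur infinitely often in a play $\rho$. The play is {\em parity winning\/} if the maximal rank in $\Inf(\rho)$ is even, and a strategy is {\em winning\/} if all its plays are parity winning. When Player~2 moves according to ${\rm P}$, a strategy $f$ generates a random play $X_0,X_1,\ldots$, and we put
\[\cost(f)=\liminf_{m\to\infty}\frac1m\,\Ex\Big[\sum_{j<m}\cost(X_j)\Big].\]
We denote the infimum of $\cost(f)$ over all strategies by $\cost(\M)$, over winning strategies by $\costs(\M)$, and over winning finite-memory strategies by $\costsf(\M)$. An empty infimum is $\infty$.

We use the following classical results.
\begin{theorem}
\label{thm:classical}
\begin{enumerate}
\item In a finite MDP, both $\cost(\M)$ and the maximal probability of reaching a given state are attained by memoryless strategies. These values and strategies are computable in polynomial time~\cite{Put94,BK08}.
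\item In a finite parity game, every state is winning for one of the players, and each player has a memoryless strategy that wins from all of that player's winning states. Such strategies can be verified in polynomial time~\cite{EJ91,GTW02}.
\end{enumerate}
\end{theorem}

We also use two facts about finite Markov chains: the expected number of visits to a transient state is finite, and a set that can be reached from every reachable state is reached w.p.~1, in finite expected time. Finally, {\em L\'evy's zero-one law\/}~\cite{Wil91} states that for every measurable set $A$ of plays, $\Pr(A\mid X_0,\ldots,X_m)$ converges w.p.~1 to the indicator of $A$.

\paragraph*{Detours}
An {\em even loop\/} at $s$ is a path of positive length from $s$ to $s$ whose maximal rank is even. It may pass through $s$ on the way. A play from $s$ {\em closes\/} once it has a prefix that is an even loop at $s$. A {\em detour\/} at $s$ is a finite-memory strategy from $s$ whose play closes w.p.~1. The detour is {\em safe\/} if each of its plays that does not close is parity winning. A state is {\em repairable\/} if it has a detour, and {\em safely repairable\/} if it has a safe one.

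\section{Solving Parity MDPs}
\label{sec:solving}
In this section we reduce the computation of both values to parity games. We first illustrate the two kinds of detours on a variant of the example by which~\cite{AKV16} separates the values.

\begin{example}
Player~1 moves from the initial state $x$ either to $y$ or to a sink $e$. From $y$, Player~2 moves to $x$ or to $z$, each w.p.~$\frac12$, and $z$ leads back to $x$. The ranks of $x,y,z,e$ are $1,1,2,0$, and their costs are $0,0,0,1$. All the states are repairable. A detour at $x$, $y$, or $z$, however, never moves to $e$, so it has a losing play that alternates between $x$ and $y$ forever without closing. Thus, only $e$ is safely repairable. Accordingly, the algorithms below give $\costs(\M)=0$ and $\costsf(\M)=1$. \qed
\end{example}

Hardness is immediate for both values. Give a parity game zero costs and uniform probabilities. The values are then $0$ if Player~1 wins, and $\infty$ otherwise. For the upper bounds, it suffices to give polynomial-time algorithms that call a parity-game solver. Indeed, by Theorem~\ref{thm:classical}, the answers of the solver can be guessed and verified. This certifies the exact value, so comparing it with a threshold is in NP$\cap$co-NP.

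Both algorithms start by solving the parity game of $\M$. If $s_0$ is losing, they return $\infty$. Otherwise, let $\fpar$ be a memoryless strategy that wins from all winning states. We delete the losing states, which Player~2 cannot enter from a winning state and a winning strategy never visits. We also delete the edges of probability $0$. A winning strategy of the original parity-MDP restricts to one of the new parity-MDP. Conversely, a winning strategy of the new one extends to the original by switching to $\fpar$ if Player~2 takes a deleted edge. Both translations preserve cost and finiteness of memory. Hence, we assume from now on that {\em $\fpar$ wins from every state, and every history of a strategy has positive probability}.

Let $n=|S|$, let $W$ be the maximal cost, and let $p$ be the minimal transition probability, with $p=1$ if $S_2=\emptyset$. For $B\subseteq S$, let $\M_B$ be the MDP obtained from $\M$ by adding the penalty
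\[K=\lceil n(W+1)p^{-2n}\rceil\]
to the cost of every state in $B$. Note that $K$ has polynomially many bits. We say that a strategy {\em escapes\/} $B$ if w.p.~1 its play visits $B$ only finitely often.

\subsection{Infinite-Memory Strategies}
\label{sec:inf}
We begin with the case in which memory is not restricted.

\begin{theorem}[\cite{AKV16}]
\label{thm:inf}
For a finite parity-MDP $\M$, the value $\costs(\M)$ is computable in polynomial time with one call to a parity-game solver. The problem is thus in NP$\cap$co-NP, and it is at least as hard as parity games.
\end{theorem}

The algorithm finds the set $B$ of states that are not repairable, and returns $\cost(\M_B)$.

In order to test a state $s$, we record the maximal rank seen so far. Formally, the parity-MDP $\M^s$ has states $\zug{t,r}\in S\times\{0,\ldots,d\}$ and a sink $\top$ of rank $0$, and it starts in $\zug{s,\alpha(s)}$. An edge from $t$ to $t'$ induces an edge from $\zug{t,r}$ to $\zug{t',r'}$, where $r'=\max\{r,\alpha(t')\}$, except that this edge is redirected to $\top$ when $t'=s$ and $r'$ is even. Owners, ranks, and probabilities are inherited from $\M$. A play from $s$ closes exactly when its copy in $\M^s$ reaches $\top$. By Theorem~\ref{thm:classical}, the maximal probability $q_s$ of closing, over all strategies from $s$, is computable in polynomial time and is attained with finite memory. Thus, $B=\{s:q_s<1\}$, and the algorithm runs within the stated bound.

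Its correctness rests on three lemmas. The first says that winning strategies escape the states at which they cannot reliably close a loop.

\begin{lemma}
\label{lem:escape}
Consider a winning strategy $f$, a state $s$, and $q<1$. If the play of $f_h$ closes with probability at most $q$ for every history $h$ of $f$ that ends in $s$, then $f$ escapes $\{s\}$.
\end{lemma}
\begin{proof}
Let $A_j$ be the set of plays that visit $s$ infinitely often, and whose suffix from each visit to $s$ after time $j$ closes. Let $h$ be a history of $f$ that goes beyond time $j$. A play in $A_j$ that extends $h$ visits $s$ again, and its suffix from the first such visit closes. Conditioning on the history up to this visit gives $\Pr(A_j\mid h)\le q$. By L\'evy's law, these conditional probabilities tend to $1$ along almost every play in $A_j$. Hence, $\Pr(A_j)=0$.

Now let $\rho$ be a play of $f$ with $s\in\Inf(\rho)$, and let $j$ be a time after which $\rho$ stays in $\Inf(\rho)$. From each later visit to $s$, the play goes on to see the maximal rank of $\Inf(\rho)$, which is even, and then returns to $s$. So $\rho$ belongs to the null set $\bigcup_j A_j$. \qed
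\end{proof}

The second lemma says that the penalty enforces escaping.

\begin{lemma}
\label{lem:penalty}
Consider a set $B\subseteq S$ that some strategy escapes. Then, $\cost(\M_B)=\min\{\cost(f): f\text{ escapes }B\}$, and every optimal memoryless strategy of $\M_B$ escapes $B$ and attains this minimum.
\end{lemma}
\begin{proof}
If $f$ escapes $B$, then $\Pr(X_j\in B)$ tends to $0$, so $f$ has the same cost in $\M_B$ as in $\M$. In particular, $\cost(\M_B)\le W$. By Theorem~\ref{thm:classical}, it remains to show that a memoryless strategy that does not escape $B$ costs more than $W$ in $\M_B$. Its Markov chain has a reachable recurrent state $s\in B$. The play reaches $s$ within $n$ steps with probability at least $p^n$, and given this, each later block of $n$ positions contains $s$ with probability at least $p^n$. The cost is therefore at least $Kp^{2n}/n>W$. \qed
\end{proof}

The third lemma is the heart of the proof. It turns a memoryless strategy into a winning one.

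\begin{lemma}
\label{lem:repair}
Consider a set $B\subseteq S$ such that all the states outside $B$ are repairable, and a memoryless strategy $f$ that escapes $B$. There are winning strategies $f_N$, for $N\ge1$, with $\cost(f_N)\le\cost(f)+O(1/N)$.
\end{lemma}
\begin{proof}
Fix a detour $g_s$ for each $s\notin B$. Let $L$ bound the expected time that these detours take to close, and let $V$ be the expected number of visits to $B$ under $f$. Both are finite, as all these strategies induce finite Markov chains.

The strategy $f_N$ runs a {\em main walk\/} according to $f$. The initial position, and the positions entered by steps of the main walk, are {\em main visits}. Whenever the number of main visits to a state $s$ reaches a positive multiple of $N$, the following rules apply.
\begin{enumerate}
\item If $s\in B$, {\em give up}, that is, play $\fpar$ forever.
\item If $s\notin B$, play $g_s$ until it closes. Then, resume the main walk with a step from $s$.
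\item If this is the $i$-th detour of the play, and it has not closed after $N2^i$ steps, give up.
\end{enumerate}

We first show that $f_N$ is winning. A play that gives up is parity winning. In any other play $\rho$, all the detours close, by Rule~3. Let $t$ be a state of maximal rank in $\Inf(\rho)$. Either $t$ has infinitely many main visits, and so starts infinitely many detours, or it occurs infinitely often inside detours. In both cases, $t$ lies on infinitely many of the even loops traced by the detours. All but finitely many of these loops are contained in $\Inf(\rho)$, and so have maximal rank $\alpha(t)$. Hence, $\alpha(t)$ is even.

We now bound the cost. Sample a play $X=X_0,X_1,\ldots$ of $f$ in advance, let the main walk follow $X$, and use independent randomness for all other steps. Since a detour that closes ends where it began, this generates the random play of $f_N$. By Markov's inequality, $X$ visits $B$ at least $N$ times with probability at most $V/N$, and the $i$-th detour misses its deadline with probability at most $L/(N2^i)$. Thus, $f_N$ gives up with probability at most $(V+L)/N$.

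Consider the first $m$ positions of the play. The main visits among them form a prefix of $X_0,\ldots,X_{m-1}$. They trigger at most $m/N$ detours, which contribute at most $mL/N$ positions in expectation. The remaining positions come after giving up, and there are at most $m(V+L)/N$ of them in expectation. As all costs lie in $[0,W]$, the expected total cost of the $m$ positions is at most
\[\Ex\Big[\sum_{j<m}\cost(X_j)\Big]+m\cdot\frac{W(V+2L)}{N}.\]
Dividing by $m$, we get $\cost(f_N)\le\cost(f)+W(V+2L)/N$. \qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:inf}]
Let $B=\{s:q_s<1\}$. By Lemma~\ref{lem:escape}, applied to each $s\in B$ with $q=q_s$, every winning strategy escapes $B$. In particular, $\fpar$ does. Lemma~\ref{lem:penalty} then gives $\costs(\M)\ge\cost(\M_B)$, as well as a memoryless strategy $f$ that escapes $B$ and has $\cost(f)=\cost(\M_B)$. Applying Lemma~\ref{lem:repair} to $f$ gives $\costs(\M)\le\cost(\M_B)$. \qed
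\end{proof}

\subsection{Finite-Memory Strategies}
\label{sec:fin}
The deadlines of Rule~3 are the only use that $f_N$ makes of infinite memory, and safe detours need no deadlines. This leads to the second result.

\begin{theorem}[\cite{AKV16}]
\label{thm:fin}
For a finite parity-MDP $\M$ with $n$ states, the value $\costsf(\M)$ is computable in polynomial time with at most $n+1$ calls to a parity-game solver. The problem is thus in NP$\cap$co-NP, and it is at least as hard as parity games.
\end{theorem}

The algorithm now takes $B$ to be the set of states that are not safely repairable, and again returns $\cost(\M_B)$. In order to test a state, we let Player~1 propose the moves of both players. Intuitively, if Player~2 eventually accepts all the proposals, then the play has to close. If he keeps objecting, then it has to close or be parity winning.

\begin{lemma}
\label{lem:game}
Consider a state $s$. We can construct in polynomial time a parity game $\G^s$, with ranks at most $d+2$, that Player~1 wins iff $s$ is safely repairable.
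\end{lemma}
\begin{proof}
The game proceeds in rounds on pairs $\zug{u,k}$, where $u$ is a state of $\M^s$ and $k\in\{0,\ldots,d\}$. It starts from the initial state of $\M^s$, paired with its rank. If $u=\top$, then Player~1 wins. Otherwise, she proposes a successor $v$ of $u$, and Player~2 responds in one of two ways.
\begin{itemize}
\item He {\em accepts}. The round has rank $1$, and leads to $\zug{v,\max\{k,\alpha(v)\}}$.
\item He {\em objects}, which is allowed only if he owns $u$, and picks a successor $v'$ of $u$. The round has rank $k+2$, and leads to $\zug{v',\alpha(v')}$.
\end{itemize}
This is an ordinary parity game, once we put the rank of each round on an intermediate position, give all other positions rank $0$, and make the pairs $\zug{\top,k}$ sinks. The objections cut the underlying play of $\M^s$ into segments, and each objection reports the maximal rank of a segment, increased by $2$. Hence:
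\begin{quote}
$(*)$ Player~1 wins a play that avoids $\top$ iff it has infinitely many objections and the underlying play is parity winning.
\end{quote}

Let $g$ be a safe detour at $s$, viewed as a strategy in $\M^s$. Every history of $g$ has positive probability, and so extends to a history of $g$ that reaches $\top$. Let Player~1 always propose the next state on a shortest such extension. The underlying play is then a play of $g$, and each acceptance reduces the length of a shortest extension by one. So if the play avoids $\top$, it has infinitely many objections, and it is parity winning because $g$ is safe. By $(*)$, Player~1 wins.

Conversely, if Player~1 wins $\G^s$, she does so with a memoryless strategy. Let $g$ simulate this strategy in $\M^s$, keeping $k$ in memory. In states of Player~1, it makes the proposed move. In states of Player~2, it treats the actual move as an acceptance if it agrees with the proposal, and as an objection otherwise. By $(*)$, every play of $g$ that avoids $\top$ is parity winning. Also by $(*)$, accepting forever leads to $\top$ from every pair that is reachable under $g$. As $g$ induces a finite Markov chain on these pairs, it reaches $\top$ w.p.~1. Thus, $g$ is a safe detour. \qed
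\end{proof}

\begin{proof}[of Theorem~\ref{thm:fin}]
Let $B$ be the set of states that are not safely repairable. By Lemma~\ref{lem:game}, it remains to prove that $\costsf(\M)=\cost(\M_B)$.

Consider a winning finite-memory strategy $f$ and a state $s\in B$. As $h$ ranges over the histories of $f$ that end in $s$, there are finitely many strategies $f_h$. Each has finite memory and is winning from $s$, so none closes w.p.~1, as it would be a safe detour. Their closing probabilities thus have a common bound $q<1$, and by Lemma~\ref{lem:escape}, $f$ escapes $B$. This applies to $\fpar$ too, so Lemma~\ref{lem:penalty} gives $\costsf(\M)\ge\cost(\M_B)$.

For the other direction, take the memoryless strategy given by Lemma~\ref{lem:penalty}, and construct $f_N$ from it as in Lemma~\ref{lem:repair}, using safe detours and omitting Rule~3. The memory is finite: it consists of a counter modulo $N$ for each state, a flag for giving up, and the origin, memory, and maximal rank of the current detour. Rule~3 served only to exclude plays in which a detour never closes, and such plays are now parity winning by safety. So $f_N$ is winning. The bound on its cost holds as before, with one reason fewer to give up. Hence, $\costsf(\M)\le\cost(\M_B)$. \qed
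\end{proof}

Both proofs are constructive. In Appendix~\ref{app:size} we check that $\epsilon$-optimal strategies can be computed within the same bounds.

\subsection{Comparison with Related Work}
\label{sec:comparison}
The strategies of~\cite{AKV16}, like those of~\cite{CHJS10,CD11}, interrupt a mean-payoff strategy according to a global clock. An interruption must then compensate for all the ranks seen since the previous one, and must end in a state from which the same mean cost is still available. This is why they work inside a component, with a common target rank and a common value. We keep one clock per state and interrupt by a loop. Each state then compensates only for its own rank, and the value is preserved because the play is back where it was.

As a result, most steps of the proof in~\cite{AKV16} are not needed. These are the closure of super-good end components under union, the two iterative decomposition algorithms and their correctness, the solution of an MDP in each component, and the composition of a strategy that reaches components with strategies that play inside them. Lemma~\ref{lem:escape} replaces the two lemmas that extract a super-good component from a finite-memory strategy. A single construction, with a single estimate, gives near-optimal strategies for both values.

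Apart from the preprocessing, the main step that we retain is the qualitative test of Lemma~\ref{lem:game}. In~\cite{AKV16,BRR17}, it goes through parity-B\"uchi games to mean-payoff parity games. In~\cite{CP19}, a more general test is reduced to parity games, using ranking functions for stochastic games. For the case we need, shortest extensions suffice. We claim a simpler proof, and not a better complexity bound.

\section{Applications}
\label{sec:applications}
In~\cite{AKV16}, synthesis with penalties on undesired scenarios and synthesis with minimal sensing are translated to parity-MDPs. We do not repeat the translations. They may produce many states but comparatively few ranks, so it matters that our games add only two ranks.

\begin{corollary}
For a finite parity-MDP $\M$ with description length $\ell$ and maximal rank $d$, both $\costs(\M)$ and $\costsf(\M)$ are computable in deterministic time $\ell^{O(d+1)}$.
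\end{corollary}
\begin{proof}
We solve at most $n+1$ parity games, of size polynomial in $\ell$ and with ranks at most $d+2$. A game with $m$ positions and $c$ ranks can be solved in time $m^{O(c)}$~\cite{GTW02}. \qed
\end{proof}

Thus, parity-MDPs of exponential size with polynomially many ranks are solved in exponential time, and those of doubly-exponential size with exponentially many ranks in doubly-exponential time, as the applications require. Recent preprints report polynomial-time algorithms for parity games (see~\cite{Com26} and the references there). With such a solver, Theorems~\ref{thm:inf} and~\ref{thm:fin} give polynomial time for both values. None of our proofs depends on these algorithms.

\appendix

\section{Computing $\epsilon$-Optimal Strategies}
\label{app:size}
Assume that $s_0$ is winning, and let $\epsilon>0$ be rational. In both settings, $f_N$ is described by $N$ and by memoryless strategies that the algorithm has already found: $\fpar$, an optimal strategy of $\M_B$, and a strategy in $\M^s$ or $\G^s$ for each $s\notin B$. It remains to choose $N$.

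Consider a Markov chain with at most $k$ states, whose positive transition probabilities are at least $p$, and a set that can be reached from every reachable state. Whatever the past, the set is visited within the next $k$ steps with probability at least $p^k$, so the expected time to reach it is at most $kp^{-k}$. We apply this with $k=(n(d+1)+1)(d+1)$ to the target $\top$ in the chain of each detour, and to the set of recurrent states in the chain of the main walk. This gives $L,V\le kp^{-k}$. By the estimate in Lemma~\ref{lem:repair}, the choice
\[N=1+\lceil 3Wkp^{-k}/\epsilon\rceil\]
makes $f_N$ $\epsilon$-optimal. This number has polynomially many bits in the size of $\M$ and $\epsilon$. Hence, given a parity-game solver, a description of $f_N$ as a program with binary counters is computable in polynomial time.

\end{document}
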